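# No Shortcut to Global Minimum via Star-convex Path: A Sharp Threshold for Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2019) explained the convergence of stochastic gradient descent (SGD) to zero training loss by the star-convexity of its path. Globally star-convex functions admit accelerated methods, so one may hope that the path property also allows a faster algorithm. We show that it does not, and we determine how far from the path star-convexity must extend before it does. Consider $n$ losses that are $L$-smooth, an initial distance $D$ to the minimizer, and an objective that is star-convex within distance $r$ of the SGD path. For fixed $n$, the deterministic oracle complexity of reaching loss $\epsilon$ is, up to logarithmic factors,

$$\sqrt{\frac{LD^2}{\epsilon}}+\frac{L\,(D-\sqrt2\,r)_+^2}{\epsilon}.$$

Thus acceleration begins exactly at $r=D/\sqrt2$. For every fixed ratio $r/D$ below this threshold, the complexity under the cyclic data order is $\Theta(n^2LD^2/\epsilon)$, even for randomized algorithms, and SGD itself attains it.

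## 1 Introduction

Acceleration has been known since Nesterov (1983) to reduce the cost of smooth convex minimization from order $1/\epsilon$ to order $1/\sqrt\epsilon$. It was later found that star-convexity, which compares each point only with a global minimizer, is enough for nearly the same speedup (Nesterov et al., 2021; Hinder et al., 2020). Much of the interest in this relaxation comes from deep learning.

The evidence from deep learning, however, concerns trajectories. Zhou et al. (2019) observed the star-convexity inequality along most of the path of SGD on several networks. They proved that an epochwise version of the inequality makes the distance to a global minimizer nonincreasing from epoch to epoch, and that an iterationwise version gives convergence. They gave no rate. The accelerated methods, on the other hand, assume star-convexity at points that SGD never visits.

In this study, we ask for the best rate that *any* algorithm can extract from a star-convex SGD path. To connect the path assumption with the landscape assumption, we also grant star-convexity in a tube of radius $r$ around the path. The answer changes abruptly with the radius. A tube of radius $0.70D$ leaves the complexity at order $1/\epsilon$, whereas a tube of radius $0.71D$ lowers it to nearly $1/\sqrt\epsilon$.

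### 1.1 Our Contributions

We first turn the epochwise argument of Zhou et al. into a rate: SGD reaches loss $\epsilon$ with $O(n^2LD^2/\epsilon)$ queries. We then prove a matching lower bound for all randomized algorithms. The hard instances satisfy the stronger iterationwise condition, all their losses have the same unique minimizer, and their objective is star-convex in a tube of any prescribed radius below $D/\sqrt2$.

Next, we design an algorithm that is accelerated once $r\ge D/\sqrt2$. It crosses from a ball around the path to a ball around the unknown minimizer without using star-convexity anywhere else. For fixed $n$, the upper and lower bounds agree up to logarithms at every radius, including radii that approach the threshold as $\epsilon\to0$.

### 1.2 Related Work

Star-convex optimization goes back to Nesterov & Polyak (2006). Hinder et al. (2020) obtained the near-optimal complexity $\widetilde O(\sqrt{LD^2/\epsilon})$ under global star-convexity. Martínez-Rubio (2025) extended it to a given compact convex set containing the minimizer. Neither result covers a tube, which is unknown to the algorithm and generally nonconvex.

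Rates for SGD under star-convexity and related conditions were given by Gower et al. (2021) and, for shuffling, by Nguyen & Tran (2023). Liu (2026) analyzed random reshuffling with large learning rates on convex losses. These guarantees concern particular algorithms.

The closest impossibility result in motivation is that of Guille-Escuret et al. (2022). They verified a restricted secant inequality and an error bound along training paths, and proved that gradient descent is optimal under these conditions. Their class imposes neither star-convexity nor Lipschitz gradients. Yue et al. (2023) ruled out acceleration under the Polyak–Łojasiewicz condition, and Hermant (2026) studied an aiming condition that restores it. In our setting the condition does permit acceleration, and the obstruction is where it holds. We know of no earlier lower bound of this kind.

Our proofs borrow several tools. The hidden chain and its random rotation follow Woodworth & Srebro (2016) and Carmon et al. (2020). The use of targets on a circle is suggested by the harmonic frames on which cyclic orders are slow (Recht & Ré, 2012). The accelerated subroutine adapts the line-search coupling of Nesterov et al. (2021) and the bisection of Hinder et al. (2020). Its potential is modeled on that of Karmarkar (1984).

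## 2 Problem Setup and Preliminaries

We consider

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n\ell_i(x).\tag{P}$$

**Assumption 1.** Each $\ell_i$ is nonnegative and has an $L$-Lipschitz gradient. There is a point $x^*$ with $f(x^*)=0$ and $\|x_0-x^*\|\le D$.

An *order* is a sequence $\xi=(\xi_k)_{k\ge0}$ in which every epoch $\xi_{nB},\dots,\xi_{nB+n-1}$ is a permutation of $1,\dots,n$. The *cyclic order* is $\xi_k=1+(k\bmod n)$. SGD generates

$$x_{k+1}=x_k-\eta\nabla\ell_{\xi_k}(x_k),\qquad \eta=\theta/L.$$

Here $\theta\in(0,1)$ is fixed, and the constants in our complexity bounds may depend on it.

A function $F$ with $F(x^*)=0$ is *star-convex at $x$* if $\langle\nabla F(x),x-x^*\rangle\ge F(x)$. Following Zhou et al. (2019), the path is *iterationwise star-convex* if $\ell_{\xi_k}$ is star-convex at $x_k$ for every $k$. It is *epochwise star-convex* if the sum of these inequalities over each epoch holds. Their iterationwise definition requires the inequality at every minimizer of $\ell_{\xi_k}$. Our hard instances meet that requirement because their minimizers are unique.

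Write $\mathbb B(x,r)$ for the closed Euclidean ball.

**Definition 1 (Thick star-convex path).** The SGD path is *$r$-thick* if it is iterationwise star-convex, it converges to $x^*$, and $f$ is star-convex at every point of $\bigcup_k\mathbb B(x_k,r)$.

An algorithm is given $n,L,D,r,\theta,\xi,x_0$ and $\epsilon$. A query $(i,x)$, at any point $x$, returns $\ell_i(x)$ and $\nabla\ell_i(x)$. Let $\mathcal N_\xi(r,\epsilon)$ be the least number of queries with which a randomized algorithm finds a point with $f\le\epsilon$, with probability at least $2/3$, on every instance in every dimension that satisfies Assumption 1 and has an $r$-thick path under $\xi$. The order defines the promise only, and the algorithm need not follow it.

Throughout, $\epsilon\le LD^2$, and

$$\kappa=LD^2/\epsilon,\qquad \Delta=(D-\sqrt2\,r)_+ .$$

A nonnegative $L$-smooth function satisfies $\|\nabla F\|^2\le2LF$. Therefore

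$$\|x-t\nabla F(x)-x^*\|^2\le\|x-x^*\|^2-2t\langle\nabla F(x),x-x^*\rangle+2t^2LF(x).\tag{1}$$

In particular, a gradient step with $0<t\le1/L$ from a point of star-convexity does not increase the distance to $x^*$.

## 3 Optimality of SGD on a Star-convex Path

### 3.1 A Rate for Epochwise Star-convex Path

We begin with a quantitative form of the first theorem of Zhou et al. Its proof is routine, and it serves as our benchmark.

**Theorem 1 (Epochwise rate).** *Under Assumption 1, an epochwise star-convex path satisfies, for every $B\geq 0$,*

$$\|x_{n(B+1)}-x^*\|^2\le\|x_{nB}-x^*\|^2-\frac{\theta(1-\theta)}{2nL}f(x_{nB}).$$

*Hence running SGD and evaluating $f$ at the start of each epoch finds a point with $f\le\epsilon$ in $O(n^2\kappa)$ queries.*

Global star-convexity would allow $\widetilde O(n\sqrt\kappa)$ queries, so both factors in this bound look wasteful. The next subsection shows that both are necessary.

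### 3.2 A Lower Bound for Thick Star-convex Path

**Theorem 2 (No shortcut).** *There is an absolute constant $\alpha>0$ such that the following holds whenever $r<D/\sqrt2$ and $\epsilon\le\alpha L\Delta^3/D$.*

1. *For every order, $\mathcal N_\xi(r,\epsilon)=\Omega(L\Delta^2/\epsilon)$. One family of instances works simultaneously for all orders and all learning rates $\eta<1/L$.*
2. *For the cyclic order, $\mathcal N_\xi(r,\epsilon)=\Omega(n^2L\Delta^2/\epsilon)$.*

*Both bounds remain true if each query returns the values and gradients of all $n$ losses.*

Item 1 applies in particular to random reshuffling, since the promise holds for every realization of the order.

**Corollary 1 (Optimality of SGD).** *Fix $r/D<1/\sqrt2$. For the cyclic order and all sufficiently large $\kappa$,*

$$\mathcal N_\xi(r,\epsilon)=\Theta(n^2LD^2/\epsilon),$$

*with constants depending only on $\theta$ and $r/D$. The complexity has the same order if the path is only promised to be epochwise star-convex, or only iterationwise star-convex.*

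The construction has three ingredients.

1. The starting point and the minimizer are opposite corners of a square. A third corner is a decoy that attracts uninformed algorithms. SGD travels by way of the fourth corner, so it stays at distance almost $D/\sqrt2$ from the decoy.
2. The direction of the fourth corner is hidden at the end of a long chain, and each query reveals at most one link. SGD completes the chain before it has moved appreciably toward the decoy.
3. Each loss pulls two further coordinates toward its own target on a circle. Cyclic SGD follows the targets around the circle, so the sampled loss is smaller than the average loss by a factor of order $n^2$.

### Discussion

The hard instances have a unique common minimizer, the distance to it never increases, and the stochastic gradients vanish in the limit. Thus they exhibit all the behavior that Zhou et al. derive. By Theorem 2, this behavior cannot imply an accelerated rate for any method. Checking star-convexity at perturbed points near the path would not change this conclusion.

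## 4 Acceleration beyond the Threshold

### 4.1 A Matching Algorithm

We now show that both the constant $\sqrt2$ and the factor $\Delta^2$ in Theorem 2 are sharp.

**Theorem 3 (Acceleration on a thick path).** *Under Assumption 1, for every order and every $r$-thick path, a deterministic algorithm finds a point with $f\le\epsilon$ using*

$$O\Big(n^2\Big(1+\frac{L\Delta^2}{\epsilon}\Big)+n\sqrt\kappa\,(2+\log\kappa)^{7/2}\Big)$$

*queries.*

The algorithm has three stages.

1. It follows SGD until the loss is of order $\epsilon D/\Delta$ or the distance to $x^*$ is below $\sqrt2r$.
2. It runs an accelerated method on a potential that keeps the relevant points within distance $r$ of the current SGD iterate. This either reaches loss $\epsilon$ or produces linear inequalities that are valid at $x^*$ and exclude a large ball. In the second case, projecting onto these inequalities gives a point of $\mathbb B(x^*,r)$, by the Pythagorean inequality.
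3. It accelerates inside $\mathbb B(x^*,r)$.

### 4.2 The Complete Transition

We use one classical result (Nemirovski & Yudin, 1983; Nemirovski, 1992). In sufficiently high dimension, every deterministic first-order method needs $\Omega(\sqrt{LD^2/\epsilon})$ queries on some $L$-smooth convex quadratic with minimum value zero and a minimizer within distance $D$ of $x_0$.

Take all $n$ losses equal to such a quadratic. SGD converges to the nearest minimizer, and its path is $r$-thick for every $r$. Moreover, when the condition on $\epsilon$ in Theorem 2 fails, $L\Delta^2/\epsilon=O(\kappa^{1/3})$. Theorems 2 and 3 therefore give the following.

**Corollary 2 (Sharp threshold).** *Fix $n$. For every order, every $r\ge0$ and all sufficiently large $\kappa$, the deterministic query complexity is*

$$\widetilde\Theta\Big(\sqrt{\frac{LD^2}{\epsilon}}+\frac{L(D-\sqrt2\,r)_+^2}{\epsilon}\Big).$$

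### Discussion

If $r=(1-\kappa^{-t})D/\sqrt2$ with $t\ge0$, the complexity is $\kappa^{\max\{1-2t,\,1/2\}}$ up to logarithms. The whole transition thus takes place in a vanishing neighborhood of the threshold. We do not claim that the dependence on $n$ is optimal above the threshold or for noncyclic orders.

## 5 Conclusion

A star-convex path guarantees a $1/\epsilon$ rate, and in the worst case no algorithm obtains more from it than SGD does. Acceleration becomes possible exactly when star-convexity extends to distance $D/\sqrt2$ from the path. Our instances are high-dimensional and are not neural networks. They show that an explanation of faster training must use some property beyond the star-convexity of the SGD path.

# Supplementary Materials

## A Proof of Theorem 1

Fix an epoch $B$. For $k$ in this epoch, put $a_k=\sqrt{\ell_{\xi_k}(x_k)}$, and let $S=\sum_ka_k^2$. Summing (1) and using epochwise star-convexity gives

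$$\|x_{n(B+1)}-x^*\|^2\le\|x_{nB}-x^*\|^2-2\eta(1-\theta)S.$$

Since $\|\nabla\ell_i\|^2\le2L\ell_i$, each $\sqrt{\ell_i}$ is $\sqrt{L/2}$-Lipschitz, and step $k$ has length at most $\eta\sqrt{2L}\,a_k$. Hence

$$\sqrt{\ell_{\xi_k}(x_{nB})}\le a_k+\theta\sum_ja_j\le a_k+\theta\sqrt{nS}.$$

Taking Euclidean norms over the epoch yields $\sqrt{nf(x_{nB})}\le(1+\theta n)\sqrt S$. So $S\ge f(x_{nB})/(4n)$, which proves the inequality. Telescoping shows that $f(x_{nB})\le\epsilon$ for some $B=O(n\kappa)$, and each epoch costs $2n$ queries. ∎

## B Proof of Theorem 2

### B.1 The instance

We work in normalized units and rescale in B.5. In B.1–B.4, $C$ and the constants in $O(\cdot)$ are absolute, and $\delta_0\le1/80$ is a sufficiently small absolute constant. The parameters are $\delta\in(0,\delta_0]$, an amplitude $A\ge0$, and an integer $T\ge(1+A)/\delta$. Set

$$h=\delta/T,\qquad\omega=\sqrt{Ah},\qquad\mu=\delta^3 .$$

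Then $h(1+A)\le\delta^2$ and $\omega\le\delta$.

Write $x=(s,c,w)\in\mathbb R\times\mathbb R^2\times\mathbb R^m$. For orthonormal $u_1,\dots,u_T\in\mathbb R^m$, put $z_j=\langle u_j,w\rangle$. We abbreviate $z=z_T$ and define $z_0$ to be the constant $2h$. Let

$$c_i=\omega\big(\cos\tfrac{2\pi i}n,\ \sin\tfrac{2\pi i}n\big),\qquad x_0=(1,c_1,0),\qquad x^*=(0,0,u_T).$$

Define the step function

$$\sigma(t)=\begin{cases}0,&t\le1,\\2(t-1)^2,&1\le t\le3/2,\\1-2(2-t)^2,&3/2\le t\le2,\\1,&t\ge2,\end{cases}$$

and $\phi(t)=\sigma((t+7)/6)$. Both are nondecreasing and have Lipschitz derivatives. They satisfy $t\sigma'(t)\le3$ and $t\phi'(t)\le2$ everywhere, and $\phi'\ge1/9$ on $[0,4]$.

The parts shared by all the losses are

$$\begin{aligned}
\zeta(z)&=z\,\sigma(z/h),\qquad E(z)=1-\sigma(z/\delta),\qquad P(s)=\sqrt{s^2+(20\delta)^2}-20\delta,\\
g(w)&=h\sum_{j=1}^T\big[1-\sigma(z_{j-1}/h)\,\phi(z_j/h)\big]+2\delta-\zeta(z),\\
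Q(x)&=\delta(1-\zeta(z))^2+\mu\big(\|x\|^2-\zeta(z)^2\big).
\end{aligned}$$

If $A>0$, we assume $n\ge2$ and define

$$\begin{aligned}
\lambda(c)&=\sigma\big(\|c\|/(2\omega)\big),\qquad b(s)=\big[\delta+(s-\delta)\sigma(s/\delta)\big]\big(\tfrac12-s\big)_+^2,\\
R_i(x)&=\frac{\lambda\|c\|^2}{h}+E(z)\Big[\frac{(1-\lambda)\|c-sc_i\|^2}{h}+A\lambda s^2+Ab(s)\Big].
\end{aligned}$$

If $A=0$, we delete the variable $c$ and set $R_i=0$. All terms involving $c$ or $c_i$ below are then zero. Finally, with $\chi(x)=1-\sigma(\|x\|-3)$, let

$$\ell_i=\chi\,\big[E\,(P+g)+Q+R_i\big]+(1-\chi)(1+A).$$

Note that $\chi=1$ for $\|x\|\le4$ and $\chi=0$ for $\|x\|\ge5$. Since the $c_i$ sum to zero,

$$\bar R:=\frac1n\sum_iR_i=\frac{\|c\|^2}{h}\big[\lambda+E(1-\lambda)\big]+AE\,\big(s^2+b(s)\big).\tag{2}$$

### B.2 The landscape

**Lemma 1.** *Each $\ell_i$ is nonnegative, vanishes only at $x^*$, and is $(C_0/h)$-smooth for an absolute constant $C_0\ge4$. If $z\le h$ or $\|x\|\ge5$, then $f(x)\ge\delta(1+A)/16$.*

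*Proof.* Where $E>0$ we have $z<2\delta$, so $0\le g\le3\delta$. Also $P,Q,R_i\ge0$. The equation $Q=0$ forces $z=1$ and $\|x\|=1$, that is, $x=x^*$. All terms of $\ell_i$ vanish there.

If $z\le h$, then $E=1$ and $Q\ge\delta$. Moreover $s^2+b(s)\ge\delta/16$ for all $s$, as one sees by separating $s\le1/4$ from $s\ge1/4$. With (2), this gives the lower bound on $f$. For $\|x\|\ge5$ we have $f=1+A$.

For smoothness, say that a function has *size* $(a_0,a_1,a_2)$ if, on $\|x\|\le5$, its value, its gradient and its almost-everywhere Hessian have norms $O(a_0)$, $O(a_1)$ and $O(a_2)$. All the building blocks have locally Lipschitz gradients, and their sizes are as follows.

| Function | Size |
|---|---|
| $E$ | $(1,\ 1/\delta,\ 1/\delta^2)$ |
| $P,\ b$ | $(1,\ 1,\ 1/\delta)$ |
| $\zeta,\ Q$ | $(1,\ 1,\ 1/h)$ |
| $g$ | $(1,\ \sqrt T,\ 1/h)$ |
| $\lambda$ | $(1,\ 1/\omega,\ 1/\omega^2)$ |
| $\chi$ | $(1,\ 1,\ 1)$ |

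The bound for $g$ uses that its Hessian is tridiagonal in the coordinates $z_j$. The function $1-\lambda$ is supported on $\|c\|\le4\omega$, where $\|c\|^2$ and $\|c-sc_i\|^2$ have size $(\omega^2,\omega,1)$.

Since $1+A\le\delta^2/h$, $\sqrt T\le\delta/h$ and $\omega\le\delta$, every expression that multiplies $E$ has size $(\delta^2/h,\delta/h,1/h)$. Multiplication by $E$ preserves this size. The term $\lambda\|c\|^2/h$ has size $(1/h,1/h,1/h)$, and hence so does $\ell_i$. Outside the ball, $\ell_i$ is constant. ∎

Define

$$\mathcal G=\big\{x:\ \|x\|\le4,\ \|c\|\le2\omega,\ \text{and }(s\ge\tfrac12\text{ or }z\ge2\delta)\big\}.$$

On $\mathcal G$, the function $R_i$ has the same value and gradient as $E(z)\|c-sc_i\|^2/h$.

**Lemma 2.** *The objective $f$ is star-convex at every point of $\mathbb B(0,4)$ with $s\ge40\delta$ or $z\ge2\delta$. Each $\ell_i$ is star-convex on $\mathcal G$.*

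*Proof.* Write $\mathcal DF=\langle\nabla F(x),x-x^*\rangle$. We have $\mathcal DE=E'(z)(z-1)\ge0$ and $\mathcal D\lambda\ge0$. If $F\ge0$ and $\mathcal DW\ge0$ at a point, then

$$\mathcal D(WF)-WF\ge W(\mathcal DF-F).\tag{3}$$

First consider $E(P+g)+Q$. For $z\ge2h$,

$$Q=\delta(1-z)^2+\mu\|x-zx^*\|^2,\qquad \mathcal DQ=2Q.\tag{4}$$

This settles the case $z\ge2\delta$, where $E=E'=0$.

Now let $z<2\delta$ and $s\ge40\delta$. All partial derivatives $\partial g/\partial z_j$ are nonpositive, and $z_j\,\partial g/\partial z_j\ge-5h$ for $j<T$. Hence $\mathcal Dg-g\ge-5\delta-3\delta$. Also

$$\mathcal DP-P=20\delta-\frac{(20\delta)^2}{\sqrt{s^2+(20\delta)^2}}\ge10\delta .$$

Thus $\mathcal D(P+g)-(P+g)\ge2\delta$. If $z\ge2h$, then (3) and (4) finish the argument. If $z<2h$, then $E=1$, and $\delta(1-\zeta)^2-\mu\zeta^2$ is nonincreasing in $z$ and at most $\delta$. So

$$\mathcal DQ-Q\ge-\delta+\mu(\|x\|^2-2z)\ge-2\delta,$$

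and $E(P+g)+Q$ is again star-convex.

Next consider (2). Its first term is star-convex everywhere, by (3) and the inequality

$$\mathcal D[\lambda+E(1-\lambda)]=(1-E)\mathcal D\lambda+(1-\lambda)\mathcal DE\ge0 .$$

Its second term vanishes with its gradient for $z\ge2\delta$. For $s\ge2\delta$ we have $sb'-b=-2s^2(\frac12-s)_+\ge-s^2$, so $s^2+b$ is star-convex and (3) applies. This proves the claim for $f$.

Finally, (3) shows that $E\|c-sc_i\|^2/h$ is star-convex everywhere. Since $40\delta\le1/2$, this proves the claim for $\ell_i$. ∎

### B.3 The SGD path

**Lemma 3.** *Let $\eta=\nu h$ with $0<\nu\le1/C_0$. Suppose that either $A=0$ and the order is arbitrary, or $A=(\nu n)^2$ and the order is cyclic. Then the SGD path is $(1-C_1\delta)$-thick for an absolute constant $C_1$.*

*Proof.* Unmarked coordinates refer to $x_k$, and a superscript $+$ refers to $x_{k+1}$. Put $e=c-sc_{\xi_k}$. Let $K\le\infty$ be the first index at which $z\ge2\delta$ or $s<1/2$. When $k<K$ and $x_k\in\mathcal G$, the updates satisfy

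$$\begin{aligned}
s^+&=s-\eta\big[EP'(s)+2\mu s\big]+2\nu E\langle e,c_{\xi_k}\rangle,\\
c^+&=(1-2\nu E-2\eta\mu)\,c+2\nu E\,s\,c_{\xi_k},\\
z_j^+&\ge(1-2\eta\mu)z_j+\eta E\,\sigma(z_{j-1}/h)\,\phi'(z_j/h)\qquad(1\le j\le T).
\end{aligned}\tag{5}$$

If moreover $z\ge2h$, then $\zeta'(z)=1$, and (4) gives

$$z^+-z\ge\eta\big[E+|E'|\,\|e\|^2/h+\delta\big].\tag{6}$$

*Step 1: invariants.* We claim that for $k\le K$,

$$\|x_k-x^*\|\le2,\qquad\|c\|\le2\omega,\qquad z_j\ge0\ \text{ for all }j .$$

These hold at $k=0$. If they hold at $k<K$, then $x_k\in\mathcal G$. Lemma 2 and (1) preserve the first bound. The second is preserved because $|s|\le2$ and $c^+$ is a convex combination of $c$, $sc_{\xi_k}$ and $0$. The third follows from (5).

For $k<K$ we thus have $\|e\|\le4\omega$ and $\ell_{\xi_k}(x_k)\le C(1+A)$. Therefore

$$\|x_{k+1}-x_k\|\le\sqrt{2\eta\,\ell_{\xi_k}(x_k)}\le C\delta .\tag{7}$$

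*Step 2: the iterate tracks the targets.* We claim that

$$\|e\|^2/h\le900\qquad\text{whenever }k<K\text{ and }z\le3\delta/2.\tag{8}$$

Assume $A>0$, since otherwise $e=0$. By (6), all earlier iterates also have $z\le3\delta/2$, and hence $E\ge1/2$. By (5),

$$e^+=(1-2\nu E)e-2\eta\mu c+(s-s^+)c_{\xi_k}+s^+(c_{\xi_k}-c_{\xi_{k+1}}).$$

We have $|s-s^+|\le\eta(1+4\mu)+2\nu\omega\|e\|$ and $\|c_{\xi_k}-c_{\xi_{k+1}}\|\le2\pi\omega/n$. So

$$\|e^+\|\le(1-\nu/2)\|e\|+\omega(2\eta+4\pi/n).$$

Initially $e=0$. Hence $\|e\|/\sqrt h\le\sqrt A\,\big(4h+8\pi/(\nu n)\big)\le4+8\pi<30$.

*Step 3: the chain is completed quickly.* Let $K_1$ be the smaller of $K$ and the first index at which $z\ge2h$. Before $K_1$ we have $E=1$. Suppose $z_{j-1}\ge2h$. If $z_j\le4h$, then (5) gives

$$z_j^+\ge z_j+\eta(1/9-8\mu h)\ge z_j+\eta/10 .$$

If $z_j>4h$, it gives $z_j^+\ge2h$. By induction on $j$, we have $z_j\ge2h$ at all indices $k$ with $j\lceil20/\nu\rceil\le k\le K_1$. Consequently $K_1\le T\lceil20/\nu\rceil$, and $\eta K_1\le21\delta$.

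*Step 4: the coordinate $s$ barely moves.* Put

$$W_k=\eta\big[E\,(1+\|e\|^2/h)+\mu\big].$$

For $k<K_1$, (8) gives $W_k\le902\eta$. For $K_1\le k<K$, (6) gives $W_k\le901(z^+-z)$. Here we use (8) if $z\le3\delta/2$, and the inequality $|E'|\ge E$ otherwise. By (6), $K$ is finite, and by (7), $z\le C\delta$ at index $K$. Thus $\sum_{k<K}W_k\le C\delta$.

Let $V=s^2+\|c\|^2$, so that $V\le4$. Expanding the square gives

$$V^+\ge V-2\eta\big[EsP'(s)+2E\|e\|^2/h+2\mu V\big]\ge V-16W_k .$$

Since $\|c\|\le2\delta$, we get $s^2\ge1-C\delta$ for all $k\le K$. By (7), $s$ cannot change sign. So $s\ge1-C\delta>1/2$ for all $k\le K$, and therefore $2\delta\le z\le1$ at index $K$.

*Step 5: the rest of the path.* At a point of $\mathcal G$ with $z\ge2\delta$, every loss has gradient $\nabla Q$. By (4), one step multiplies $1-z$ by $1-2\eta\delta$ and multiplies $x-zx^*$ by $1-2\eta\mu$. So the path stays in $\mathcal G$ and converges to $x^*$. It is iterationwise star-convex by Lemma 2.

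For $k\ge K$, put $t=2\eta(k-K)$. If $t\le\delta^{-2}$, then $s$ has shrunk since index $K$ by a factor no smaller than $1-\mu t\ge1-\delta$. If $t>\delta^{-2}$, then $1-z\le\exp(-\delta t)\le\delta$.

Every iterate therefore satisfies $\max\{s,z\}\ge1-C\delta$ and $\|x_k\|\le3$. With $C_1=C+40$, Lemma 2 applies throughout $\mathbb B(x_k,1-C_1\delta)$. ∎

### B.4 Hiding the chain

**Lemma 4.** *Let $m\ge T+50T^2/h^2$, and let $(u_1,\dots,u_T)$ be a uniformly random orthonormal family. Any algorithm that makes at most $T-1$ queries, each returning all $n$ values and gradients, outputs a point with $f\ge\delta(1+A)/16$ with probability at least $1/2$.*

*Proof.* Condition on the algorithm's randomness, and assume it makes exactly $T-1$ queries. For $1\le j<T$, define $\ell_i^{(j)}$ by substituting $0$ for $z_{j+1},\dots,z_T$ in $E$, $\zeta$ and $g$, while leaving $\|x\|$ unchanged. These functions depend only on $u_1,\dots,u_j$. They coincide with $\ell_i$ near any point at which

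$$\|x\|>5\qquad\text{or}\qquad|z_l|<h\ \text{ for all }l\ge j.\tag{9}$$

Simulate the algorithm, answering its $j$-th query with the functions $\ell_i^{(j)}$. Call the queries $q_1,\dots,q_{T-1}$ and the output $q_T$. Then $q_j$ depends only on $u_1,\dots,u_{j-1}$. Given these vectors, each $u_l$ with $l\ge j$ is uniform on the unit sphere of a space of dimension $m-j+1$. If $\|q_j\|\le5$, the conditional second moment of $z_l(q_j)$ is therefore at most $25/(m-T)$.

By Markov's inequality and a union bound over at most $T^2$ pairs, with probability at least $1/2$ every $q_j$ satisfies (9) with index $j$. On this event, induction shows that the simulation agrees with the true run. The output has $z<h$ or norm greater than $5$, so Lemma 1 applies. ∎

### B.5 Rescaling

Take $\delta_0\le1/(C_1+1)$, and set

$$\delta=\frac{\delta_0\Delta}{D},\qquad\rho=\frac{D}{\sqrt2\,(1+\delta)},\qquad T=\Big\lfloor\frac{\delta_0^2}{128C_0}\cdot\frac{(1+A)L\Delta^2}{\epsilon}\Big\rfloor .$$

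Use $A=0$ for item 1 and for $n=1$. For item 2 with $n\ge2$, use $A=(\theta n/C_0)^2$. With $\alpha=\delta_0^3/(256C_0)$, the hypothesis on $\epsilon$ gives $T\ge(1+A)/\delta$, as required.

Consider the losses $(L\rho^2h/C_0)\,\ell_i(x/\rho)$ with starting point $\rho x_0$. They are $L$-smooth, and the initial distance is $\rho\sqrt{2+\omega^2}\le D$. SGD with learning rate $\theta/L$ is the rescaled run of Lemma 3 with $\nu=\theta/C_0$. Its path is thick with radius

$$\rho(1-C_1\delta)\ge\frac D{\sqrt2}\big(1-(C_1+1)\delta\big)\ge\frac{D-\Delta}{\sqrt2}=r .$$

By Lemma 4 and $\rho\ge D/2$, an algorithm with fewer than $T$ queries has, with probability at least $1/2$, loss at least

$$\frac{L\rho^2\delta^2(1+A)}{16C_0T}\ge2\epsilon .$$

So it fails with probability at least $1/2$ on some fixed instance, and $\mathcal N_\xi(r,\epsilon)\ge T$. For $A=0$, the instances depend on neither $\xi$ nor $\theta$. Both items follow. ∎

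## C Proof of Theorem 3

Put

$$H=2+\log\kappa,\qquad\gamma=1/H,\qquad\Lambda=7H^2L/\epsilon .$$

### C.1 An accelerated subroutine

**Lemma 5.** *Let $\Psi$ be continuously differentiable, with $\Psi(p)-\inf\Psi\le H$ and*

$$\Psi(y')\le\Psi(y)+\langle\nabla\Psi(y),y'-y\rangle+\tfrac\Lambda2\|y'-y\|^2\qquad\text{for all }y,y'.\tag{10}$$

*The procedure below uses $O(\sqrt\kappa H^{7/2})$ evaluations of $\Psi$ and $\nabla\Psi$. It returns points $y_1,\dots,y_J$ with $\Psi(y_j)\le\Psi(p)$ such that no $u\in\mathbb B(p,D)$ satisfies*

$$\langle\nabla\Psi(y_j),y_j-u\rangle\ge\gamma\tag{11}$$

*for all $j\le J$.*

*Procedure.* Start from $v_1=w_1=p$. At step $j$, find $y_j$ on the segment $[w_j,v_j]$ such that, with $g_j=\nabla\Psi(y_j)$,

$$\Psi(y_j)\le\Psi(w_j),\qquad\langle g_j,v_j-y_j\rangle\ge-\gamma/2 .\tag{12}$$

Stop if $g_j=0$ or $\sum_{i\le j}\gamma^2/(4\|g_i\|^2)>D^2$. Otherwise set

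$$w_{j+1}=y_j-\frac{g_j}{\Lambda},\qquad v_{j+1}=v_j-\frac{\gamma\,g_j}{2\|g_j\|^2}.$$

*Proof.* We first show how to achieve (12). Let $\psi(t)=\Psi(w_j+t(v_j-w_j))$. If $\psi(1)\le\psi(0)$, take $y_j=v_j$. Otherwise bisect $[0,1]$, maintaining an interval $[t,t']$ with $\psi(t)\le\psi(0)<\psi(t')$, until $\Lambda\|v_j-w_j\|^2(t'-t)\le\gamma$. Then (10) gives $\psi'(t)\ge-\gamma/2$, so the point with parameter $t$ satisfies (12).

If $u$ satisfies (11) at step $j$, then $\langle g_j,v_j-u\rangle\ge\gamma/2$. Hence $g_j\ne0$, and the formula for $v_{j+1}$ gives

$$\|v_{j+1}-u\|^2\le\|v_j-u\|^2-\frac{\gamma^2}{4\|g_j\|^2}.\tag{13}$$

When the procedure stops, summing (13) shows that no $u\in\mathbb B(p,D)$ can satisfy (11) at every step.

By (10) and (12), $\Psi(w_{j+1})\le\Psi(w_j)-\|g_j\|^2/(2\Lambda)$. In particular, $\Psi(y_j)\le\Psi(p)$ for all $j$. If $j$ steps pass without stopping, the Cauchy–Schwarz inequality gives

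$$j^2\le\Big(\sum_{i\le j}\|g_i\|^2\Big)\Big(\sum_{i\le j}\|g_i\|^{-2}\Big)\le2\Lambda H\cdot\frac{4D^2}{\gamma^2}=56\,\kappa H^5 .$$

Finally, before stopping we have $\|v_{j+1}-v_j\|\le D$ and $\|w_{j+1}-y_j\|\le\sqrt{2H/\Lambda}\le D$. So $\|v_j-w_j\|\le2jD$, and each bisection takes $O(H)$ evaluations. ∎

For $\tau>0$, define the truncated logarithm

$$\operatorname{lg}_\tau(t)=\begin{cases}\log t,&t\ge\tau,\\ \log\tau+(t-\tau)/\tau,&t<\tau.\end{cases}$$

It is concave and increasing, with $\operatorname{lg}_\tau'(t)\le1/\tau$ and $t\operatorname{lg}_\tau'(t)\le1$. By its concavity and the smoothness of $f$, the function $\operatorname{lg}_\epsilon\circ f$ satisfies (10) with $L/\epsilon$ in place of $\Lambda$. It is also bounded below by $\log\epsilon-1$.

### C.2 The three stages

If $\Delta<\sqrt{\epsilon/L}$, decrease $r$ until $\Delta=\sqrt{\epsilon/L}$. This preserves the promise and changes the claimed bound by at most a constant factor. If $\Delta>D/10$, Theorem 1 already suffices. We may therefore assume $\sqrt{\epsilon/L}\le\Delta\le D/10$. Put $G=D^2-2r^2$. Then

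$$\Delta D\le G\le2\Delta D,\qquad r^2\ge2G .$$

The algorithm stops whenever it evaluates $f$ at a point with $f\le\epsilon$. We suppose that this never happens and derive a contradiction.

**Stage 1.** Let $\epsilon_1=\epsilon D^2/(6G)$. Run SGD for at most

$$B_0=\Big\lceil\frac{4nLG}{\theta(1-\theta)\epsilon_1}\Big\rceil=O\Big(\frac{nL\Delta^2}{\epsilon}\Big)$$

epochs, evaluating $f$ at the epoch boundaries. Define $p$ and $a>0$ as follows.

- **(a)** If $f(x_{nB})\le\epsilon_1$ for some $B<B_0$, set $p=x_{nB}$ and $a^2=r^2+G$.
- **(b)** Otherwise, set $p=x_{nB_0}$ and $a^2=r^2-G$.

Theorem 1 gives $\|p-x^*\|^2\le D^2$ in case (a), and $\|p-x^*\|^2\le D^2-2G$ in case (b). So in both cases,

$$\|p-x^*\|^2\le a^2+r^2,\qquad G\le a^2\le D^2,\qquad\epsilon<f(p)\le LD^2 .\tag{14}$$

Since $p$ lies on the path, $f$ is star-convex on $\mathbb B(p,r)$.

**Stage 2.** Let $\tau=G/H$ and $q(x)=a^2-\|x-p\|^2$, and define

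$$\Psi(x)=\operatorname{lg}_\epsilon f(x)-(1-\gamma)\operatorname{lg}_\tau q(x).$$

The function $-\operatorname{lg}_\tau\circ\, q$ has a Lipschitz gradient, and its Hessian has norm at most

$$\frac2\tau+\frac{4a^2}{\tau^2}\le\frac{6D^2H^2}{G^2}\le\frac{6H^2L}{\epsilon}$$

almost everywhere. Thus (10) holds. Since $q\le q(p)$, (14) gives $\Psi(p)-\inf\Psi\le1+\log\kappa\le H$. Apply Lemma 5 to obtain $y_1,\dots,y_J$.

We claim that every $y_j$ lies in $\mathbb B(p,r)$. Put $Z=\log(f(p)/\epsilon)\in(0,H-2]$. From $\Psi(y_j)\le\Psi(p)$ and $f(y_j)>\epsilon$, we obtain

$$\operatorname{lg}_\tau q(y_j)\ge\log a^2-\frac{Z}{1-\gamma}\ge\log a^2-Z-1 .$$

In case (a), $a^2\ge D^2/2$ and $Z\le\log(D^2/(6G))$. The right side is then at least $\log G$, so $q(y_j)\ge G$. In case (b), the right side is at least $\log\tau-H$, so $q(y_j)\ge\tau-H\tau\ge-G$. Either way, $\|y_j-p\|^2=a^2-q(y_j)\le r^2$.

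It follows that $x^*$ belongs to the polyhedron

$$\mathcal U=\big\{u:\ \langle\nabla f(y_j),y_j-u\rangle\ge f(y_j)\ \text{ for all }j\le J\big\}.$$

Suppose that some $u\in\mathcal U$ had $\|u-p\|\le a$. Concavity of $q$ and $q(u)\ge0$ would give $\langle\nabla q(y_j),y_j-u\rangle\le q(y_j)$. Then, for every $j$,

$$\langle\nabla\Psi(y_j),y_j-u\rangle\ge1-(1-\gamma)\,q(y_j)\operatorname{lg}_\tau'(q(y_j))\ge\gamma,$$

which contradicts Lemma 5.

Let $p'$ be the projection of $p$ onto $\mathcal U$, which requires no queries. We have shown that $\|p'-p\|>a$. The Pythagorean inequality and (14) now give

$$\|p'-x^*\|^2\le\|p-x^*\|^2-\|p-p'\|^2\le r^2 .$$

**Stage 3.** Since $x_k\to x^*$ and $\nabla f$ is continuous, $f$ is star-convex on $\mathbb B(x^*,r)$. Apply Lemma 5 from $p'$ with $\Psi=\operatorname{lg}_\epsilon\circ f$. Its hypotheses hold because $f(p')\le LD^2$.

We show by induction that $v_j,w_j\in\mathbb B(x^*,r)$. If this holds at step $j$, then $y_j$ lies in the same ball, so

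$$\langle\nabla\Psi(y_j),y_j-x^*\rangle=\frac{\langle\nabla f(y_j),y_j-x^*\rangle}{f(y_j)}\ge1\ge\gamma .$$

By (13), $v_{j+1}$ stays in the ball. The point $w_{j+1}$ is a gradient step on $f$ from $y_j$ with learning rate $1/(\Lambda f(y_j))\le1/L$, so it stays in the ball by (1).

Thus $x^*\in\mathbb B(p',D)$ satisfies (11) for every $j$, which contradicts Lemma 5. The algorithm must therefore have found a point with $f\le\epsilon$.

Stage 1 costs $O(nB_0)$ queries. In Stages 2 and 3, each evaluation of $\Psi$ and $\nabla\Psi$ costs $n$ queries. Adding these costs gives the stated bound. ∎
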